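# A short proof of the Dai–Yuan convergence theorem for the Fletcher–Reeves method

Claude

*Autonomous unpublished manuscript*

Dai and Yuan proved that the Fletcher–Reeves (FR) method with a two-sided Wolfe line search gives $\liminf\|g_k\|=0$, provided that no search direction is uphill and that the objective function is bounded below and has a Lipschitz gradient near the initial level set. We derive this theorem from the eventual monotonicity of one nonnegative sequence. The proof is self-contained and uses no infinite series. The sharp condition on the line search parameters that excludes uphill directions is also recovered, its necessity being shown by a single convex example.

## 1. Introduction

The method of Fletcher & Reeves (1964) seeks a solution of the smooth problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

through the recurrences

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

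$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\geqslant2), \tag{1.3}$$

$$\beta_k=\|g_k\|^2/\|g_{k-1}\|^2. \tag{1.4}$$

Here $g_k=\nabla f(x_k)$ and the norm is Euclidean. The iteration stops if $g_k=0$. Otherwise one asks whether

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.5}$$

We study stepsizes $\alpha_k\geqslant0$ for which

$$f(x_k)-f(x_{k+1})\geqslant-\delta\alpha_kg_k^Td_k, \tag{1.6}$$

$$\sigma_1g_k^Td_k\leqslant g_{k+1}^Td_k\leqslant-\sigma_2g_k^Td_k, \tag{1.7}$$

with fixed parameters $0<\delta<\sigma_1<1$ and $0<\sigma_2<\infty$. The strong Wolfe search is the case $\sigma_1=\sigma_2=\sigma$.

Under standard assumptions on $f$, (1.5) was obtained by Zoutendijk (1970) for exact searches, by Al-Baali (1985) for $\sigma<\frac12$, and by Liu *et al* (1993) for $\sigma=\frac12$. The main theorem of Dai & Yuan (1996, Theorem 2.3) gives (1.5) for all the above parameter values, under Assumptions 2.1 below, whenever $g_k^Td_k\leqslant0$ for every $k$. They also showed that this sign condition is guaranteed exactly when $\sigma_1+\sigma_2\leqslant1$. Their convergence proof bounds $-g_k^Td_k/\|g_k\|^2$ from above and deduces that $\|d_k\|^2/\|g_k\|^4$ grows at most linearly. It then groups the terms of Zoutendijk's series $\sum(g_k^Td_k)^2/\|d_k\|^2$ in pairs and compares them with a harmonic series.

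Later analyses also rest on Zoutendijk's series; see Dai *et al* (1999) and the survey of Hager & Zhang (2006). The shortest argument known to us comes from the treatment of the methods $\beta_k=\phi_k/\phi_{k-1}$ by Dai & Yuan (2003) and Dai (2010), which we recall from memory. It completes a square, as in Dai & Yuan (1999), sums the resulting recurrence, and contradicts Zoutendijk's condition by a lemma of Abel–Dini type on divergent series. Recently Lucambio Pérez & Prudente (2026) extended the theorem to vector optimization. They control the growth of the directions by the decrease of the objective, an idea related to ours, and their general convergence result (Theorem 4.3) ends with the harmonic comparison.

In this paper we keep the familiar one-step estimates and dispense with the series. Our observation is that, if (1.5) fails, then

$$\Big(f(x_{k+1})-\lim_{j\to\infty}f(x_j)\Big)\frac{\|d_k\|^2}{\|g_k\|^4} \tag{1.8}$$

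is eventually nonincreasing, and that its convergence is incompatible with (1.7). We have not met this argument in the literature. Section 2 uses it to prove the Dai–Yuan theorem under the original hypotheses, and deduces that $\sigma_1+\sigma_2\leqslant1$ is sufficient for convergence. Section 3 shows that this bound is necessary to rule out ascent directions.

## 2. Sufficient conditions

The hypotheses on $f$ are those of Dai & Yuan (1996).

**Assumptions 2.1** (1) The function $f$ is bounded below on $\mathbb R^n$, and is of class $C^1$ on a neighbourhood $E$ of $\{x: f(x)\leqslant f(x_1)\}$. (2) There is an $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\leqslant L\|x-y\|$ for all $x,y\in E$.

Following the same authors, for $g_k\neq0$ we write

$$\rho_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad t_k=\frac{\|d_k\|^2}{\|g_k\|^4}.$$

By (1.3) and (1.4),

$$\rho_1=1,\qquad \rho_{k+1}=1-\frac{g_{k+1}^Td_k}{\|g_k\|^2}, \tag{2.1}$$

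so that (1.7) can be rewritten as

$$1-\sigma_2\rho_k\leqslant\rho_{k+1}\leqslant1+\sigma_1\rho_k. \tag{2.2}$$

We need the classical estimate for the decrease in one step (Wolfe (1969), Zoutendijk (1970)), and include its proof.

**LEMMA 2.2** Under Assumptions 2.1, suppose that $g_k\ne0$, $g_k^Td_k\leqslant0$ and $\alpha_k\geqslant0$ for every $k$, and that each step (1.2) satisfies (1.6) and the left inequality of (1.7). Then $f(x_k)$ is nonincreasing and, with $c=\delta(1-\sigma_1)/L$,

$$\big(f(x_k)-f(x_{k+1})\big)\,t_k\geqslant c\rho_k^2. \tag{2.3}$$

*Proof.* By (1.6) the values $f(x_k)$ do not increase, so all iterates lie in $E$. Hence

$$(1-\sigma_1)|g_k^Td_k|\leqslant(g_{k+1}-g_k)^Td_k\leqslant L\alpha_k\|d_k\|^2.$$

Multiply by $\delta|g_k^Td_k|/(L\|g_k\|^4)$ and apply (1.6). □

We come to the main theorem.

**THEOREM 2.3** (Dai & Yuan (1996)) Under Assumptions 2.1, let the FR method (1.2)–(1.4) use stepsizes $\alpha_k\geqslant0$ that satisfy (1.6)–(1.7), where $0<\delta<\sigma_1<1$ and $0<\sigma_2<\infty$. If $g_k\neq0$ and $g_k^Td_k\leqslant0$ for every $k$, then $\liminf\|g_k\|=0$.

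*Proof.* The values $f(x_k)$ are nonincreasing and bounded below, so $h_k=f(x_k)-\lim_j f(x_j)$ is nonnegative and tends to zero. For $k\geqslant2$, take squared norms in $\beta_kd_{k-1}=d_k+g_k$ and divide by $\|g_k\|^4$. Since $(1-\rho_k)^2\geqslant0$, we get

$$t_{k-1}=t_k+\frac{1-2\rho_k}{\|g_k\|^2}\geqslant t_k-\frac{\rho_k^2}{\|g_k\|^2}. \tag{2.4}$$

Multiplying by $h_k$ and adding (2.3), which reads $(h_k-h_{k+1})t_k\geqslant c\rho_k^2$, we obtain

$$h_kt_{k-1}-h_{k+1}t_k\geqslant\Big(c-\frac{h_k}{\|g_k\|^2}\Big)\rho_k^2. \tag{2.5}$$

Suppose that $\liminf\|g_k\|>0$. Then the factor in parentheses tends to $c>0$. The nonnegative sequence $h_{k+1}t_k$ is therefore eventually nonincreasing, and so it converges. Thus the left side of (2.5) tends to zero, and hence $\rho_k\to0$. This contradicts $\rho_{k+1}\geqslant1-\sigma_2\rho_k$ in (2.2). □

The proof never divides by $\|d_k\|$ or $g_k^Td_k$, so iterations at which either vanishes need no separate treatment.

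The comparison with the shortest earlier argument can now be made precise. That argument also starts from (2.2)–(2.4), and none of these estimates is new. Assuming $\|g_k\|\geqslant\gamma>0$, it sums (2.4) to get $t_k\leqslant\gamma^{-2}\sum_{i\leqslant k}\rho_i^2$. It next sums (2.3) to get Zoutendijk's condition $\sum\rho_k^2/t_k<\infty$. Finally it needs the lemma that divergence of a positive series $\sum a_k$ implies divergence of $\sum a_k/(a_1+\dots+a_k)$. All three steps are replaced here by (2.5), a linear combination of two inequalities for the same iteration.

Two further facts follow from the proof. First, the contradiction arises as soon as $\limsup h_k/\|g_k\|^2<c$. Under the hypotheses of Theorem 2.3 we therefore have the stronger conclusion

$$\limsup_{k\to\infty}\frac{f(x_k)-\lim_jf(x_j)}{\|g_k\|^2}\geqslant\frac{\delta(1-\sigma_1)}{L}. \tag{2.6}$$

Second, the right inequality of (1.7) enters only in the last sentence of the proof. It can be dropped if $\|g_k\|\leqslant G$ for all $k$, because $\rho_k\to0$ and the equality in (2.4) would then give $t_k\leqslant t_{k-1}-1/(2G^2)$ for all large $k$, although $t_k\geqslant0$. This recovers the known convergence result for the ordinary Wolfe search with descent directions and a bounded level set (see Dai (2010)).

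The sign condition on $g_k^Td_k$ can be secured by the choice of parameters. The induction below is that of Al-Baali (1985) and Dai & Yuan (1996), slightly rearranged.

**LEMMA 2.4** Under Assumptions 2.1, let the FR method use stepsizes $\alpha_k\geqslant0$ that satisfy (1.6)–(1.7) with

$$\sigma_1+\sigma_2\leqslant1. \tag{2.7}$$

Then $g_k^Td_k<0$ as long as $g_k\neq0$, and either the method stops at a stationary point or (1.5) holds.

*Proof.* We claim that $0<\sigma_2\rho_k<1$ as long as $g_k\ne0$. For $k=1$ this follows from $0<\sigma_2\leqslant1-\sigma_1$. If it holds for $k$ and $g_{k+1}\ne0$, then (2.2) yields

$$\rho_{k+1}\geqslant1-\sigma_2\rho_k>0,\qquad \sigma_2\rho_{k+1}\leqslant\sigma_2+\sigma_1\sigma_2\rho_k<\sigma_2+\sigma_1\leqslant1.$$

This proves the claim, and Theorem 2.3 applies unless the method stops. □

The choice $\sigma_1=\sigma_2$ gives the results of Al-Baali (1985) and Liu *et al* (1993).

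**COROLLARY 2.5** Under Assumptions 2.1, the FR method with a strong Wolfe search, where $0<\delta<\sigma\leqslant\frac12$, either stops at a stationary point or satisfies (1.5).

## 3. Necessary conditions

Dai & Yuan (1996, Theorem 3.1) showed by three examples that (2.7) is sharp. We prove their theorem in the stronger form of their Lemma 3.4, with a convex function and unit stepsizes. The gradient values below are theirs. Only the interpolation is different: it is piecewise linear and follows the same rule at every step.

**THEOREM 3.1** Let $0<\delta<\sigma_1<1$, $0<\sigma_2<\infty$ and $\sigma_1+\sigma_2>1$. There are a convex function $f:\mathbb R\to\mathbb R$ and a starting point satisfying Assumptions 2.1, and an integer $N\geqslant1$, such that the FR method with unit stepsizes satisfies (1.6)–(1.7) for $k=1,\dots,N$ and gives $g_{N+1}d_{N+1}>0$.

*Proof.* As $\sigma_2/(1-\sigma_1)>1$, we can fix $N$ with

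$$\sigma_2(1+\sigma_1+\dots+\sigma_1^{N-1})>1. \tag{3.1}$$

Prescribe the numbers

$$g_k=-\sigma_1^{k-1}\quad(1\leqslant k\leqslant N),\qquad g_{N+1}=\sigma_2\sigma_1^{N-1}, \tag{3.2}$$

and compute $d_1,\dots,d_{N+1}$ from (1.3)–(1.4). In one dimension $d_k=-\rho_kg_k$, so (2.1) becomes $\rho_{k+1}=1+(g_{k+1}/g_k)\rho_k$. Consequently

$$\rho_k=1+\sigma_1+\dots+\sigma_1^{k-1}\quad(k\leqslant N),\qquad\rho_{N+1}=1-\sigma_2\rho_N<0. \tag{3.3}$$

Thus $d_1,\dots,d_N>0$ and $g_{N+1}d_{N+1}>0$. Moreover (1.7) holds, with equality on the left for $k<N$ and on the right for $k=N$.

It remains to find a function that has these gradients and satisfies (1.6). Put $x_1=0$, $x_{k+1}=x_k+d_k$ for $k\leqslant N$, and

$$\theta=\frac{\delta+\sigma_2}{1+\sigma_2}\in(0,1).$$

For each $k\leqslant N$, let $g(x)$ equal $g_k$ on $[x_k,x_k+\theta d_k]$ and rise linearly to $g_{k+1}$ on $[x_k+\theta d_k,x_{k+1}]$. Set $g(x)=g_1$ for $x\leqslant x_1$ and $g(x)=g_{N+1}$ for $x\geqslant x_{N+1}$. Then $g$ is Lipschitz continuous, is nondecreasing and changes sign. Hence $f(x)=\int_0^xg(s)\,ds$ is convex, attains its minimum and satisfies Assumptions 2.1, and $f'(x_k)=g_k$.

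Finally, $g(x)\leqslant g_{k+1}\leqslant-\sigma_2g_k$ on $[x_k+\theta d_k,x_{k+1}]$. For $k\leqslant N$ this gives

$$f(x_{k+1})-f(x_k)\leqslant\big(\theta-(1-\theta)\sigma_2\big)g_kd_k=\delta g_kd_k, \tag{3.4}$$

which is (1.6) with $\alpha_k=1$. □

By Lemma 2.4 and Theorem 3.1, the search conditions (1.6)–(1.7) exclude ascent directions for all functions satisfying Assumptions 2.1 if and only if $\sigma_1+\sigma_2\leqslant1$. In that case the FR method stops at a stationary point or satisfies (1.5).
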